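\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\pZ}{\textit{Player~0}}
\newcommand{\pO}{\textit{Player~1}}
\newcommand{\lval}{\mathrm{val}^{-}}
\newcommand{\uval}{\mathrm{val}^{+}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\ann}{\mathbf{o}}
\newcommand{\kin}{k_{\mathrm{in}}}
\newcommand{\kout}{k_{\mathrm{out}}}

\title{A tree game with a regular objective whose\\
mixed determinacy is independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Przybyłko showed that one can decide in doubly exponential time whether a finite
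non-stochastic tree game with a regular objective is determined under
deterministic strategies, and asked what happens under mixed strategies. We show
that the answer can depend on the model of set theory. There is a non-stochastic
tree game with eight vertices, whose objective is given by a nondeterministic
Büchi tree automaton, that is not determined under mixed strategies in Gödel's
constructible universe and becomes determined after adding a Cohen real. Another
such game is determined if and only if $0^{\#}$ exists.

For objectives of this kind, deciding mixed determinacy is hard for $\Sigma^1_2$
and for $\Pi^1_2$. It is $\Sigma^1_3$-complete if $\VV=\LL$, and also if all
$\boldsymbol\Sigma^1_2$ sets are Lebesgue measurable. For games promised to be
determined with value $0$ or $1$, deciding whether the value is $1$ is
$\Pi^1_2$-complete.
\end{abstract}

\section{Introduction}
\label{s:intro}

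In the tree games of Mio \cite{mio}, a play may split into sub-games that run
independently, so its outcome is a tree. Przybyłko \cite{prz} studied these games
with regular sets of trees as objectives. A move made in one sub-game is invisible
in the others, and so determinacy under deterministic strategies can fail. He
proved that on finite non-stochastic arenas it is decidable in doubly exponential
time. He then asked whether randomisation restores determinacy, and whether the
value of a determined game can be computed, or at least approximated.

Przybyłko and Skrzypczak \cite{ps} (see also \cite{thesis}) showed that open
objectives are determined under mixed strategies, that differences of open sets
need not be, and that comparing the values with a rational threshold is
undecidable. The case they left open, with chance but without players, is decidable
\cite{nps}. To our knowledge, no lower bound beyond the arithmetical hierarchy was
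known for these problems.

Undecidability always yields instances that ZFC cannot settle. However, a reduction
from an arithmetical problem produces only instances whose answer is the same in
all transitive models of set theory. Real dependence on the model is known for
Gale--Stewart games specified by automata with unbounded memory, such as
one-counter automata \cite{finkel}. We show that in tree games it occurs with a
finite arena and a finite automaton.

\paragraph{Our contribution.}
We translate every $\Sigma^1_3$ sentence into a Büchi objective on one fixed
non-stochastic arena. The resulting game is determined under mixed strategies
exactly when a measure-theoretic variant of the sentence holds. This has three
consequences. Mixed determinacy of a single game can be changed by forcing, and it
can be equivalent to the existence of $0^{\#}$. Deciding mixed determinacy for Büchi
objectives is $\Sigma^1_3$-complete under either of two standard hypotheses, and
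hard for $\Sigma^1_2$ and $\Pi^1_2$ without them. Finally, telling value $1$ from
value $0$ in determined games is $\Pi^1_2$-complete.

The proof borrows several ideas. That two provers can keep the tape of a
finite-state verifier, protected by random signatures, goes back to Feige and Shamir
\cite{fs}; see also Condon and Lipton \cite{cl}. Our signatures are one-time
authentication tags in the style of \cite{wc}. We arrange them in a chain whose
links go alternately to the two players, as Gensbittel, Pęski and Renault
\cite{gpr} do with signals. We also use Kučera's density argument \cite{kucera}, and
the Borel--Cantelli lemmas much as in \cite{bgb,bks}. What is new is a simulation
that stays sound on all branches of a tree at once, and a way to let a path
quantifier pick a witness that depends on the whole input of the opponent.

\paragraph{Outline.}
Section~\ref{s:def} fixes the notation. Section~\ref{s:main} states the theorems and
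explains the idea. Section~\ref{s:ref} builds a finite-state referee, and
Section~\ref{s:red} uses it to prove the main theorem. Section~\ref{s:cons} derives
the consequences, and Section~\ref{s:end} lists what remains open.

\section{Basic definitions}
\label{s:def}

We work in ZFC. We write $u\sqsubseteq v$ if $u$ is a prefix of $v$, and $x|m$ for
the prefix of $x$ of length $m$. The uniform measure on $2^\omega$ is $\lambda$, and
$[v]$ is the set of infinite extensions of $v$. All measures are Borel probability
measures.

\paragraph{Tree game.}
An \emph{arena} is a finite labelled graph with an initial vertex, in which every
vertex has two ordered successors. Each vertex belongs to \pZ, belongs to \pO, or is
\emph{branching}. There are no stochastic vertices. A \emph{deterministic strategy}
chooses one child of each node of the unfolding that belongs to the player.
Strategies $\sigma$ of \pZ{} and $\pi$ of \pO{} define the \emph{play}
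$G(\sigma,\pi)$, which is the labelled unfolding with the sub-trees that were not
chosen made blank. A \emph{tree game} $G$ is an arena with a set $W$ of trees, the
\emph{objective}. \pZ{} wins the plays that belong to $W$.

\paragraph{Büchi objective.}
This is the language of a nondeterministic tree automaton whose runs are accepting
when every branch visits accepting states infinitely often. Such languages are
regular and effectively analytic.

\paragraph{Mixed strategy.}
A \emph{mixed strategy} is a measure on the deterministic strategies of a player.
Let
\[
 \lval(G)=\sup_{\mu}\inf_{\pi}\,\mu\{\sigma: G(\sigma,\pi)\in W\},\qquad
 \uval(G)=\inf_{\nu}\sup_{\sigma}\,\nu\{\pi: G(\sigma,\pi)\in W\},
\]
where $\mu$ and $\nu$ range over mixed strategies. By Fubini's theorem
$\lval\le\uval$. From now on \emph{determined} means that $\lval=\uval$, and this
number is then the \emph{value}.

\paragraph{Analytic sets.}
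We use the following facts \cite{kechris}. Analytic sets are measurable for every
measure, so Fubini's theorem applies to them. Measurable sets are approximated from
inside by compact sets. A measurable function between Polish spaces is continuous on
a compact set of measure arbitrarily close to $1$ (Lusin). An analytic relation has a
selector on its domain that is measurable for every measure (Jankov--von Neumann).

\paragraph{Sentences.}
The classes $\Sigma^1_n$ and $\Pi^1_n$ are lightface unless printed in bold, and
hardness refers to computable many-one reductions. We write a $\Sigma^1_3$ sentence as
\[
  \varphi\;=\;\exists x\in2^\omega\ \forall y\in2^\omega\ R(x,y),
\]
where $R$ is a $\Sigma^1_1$ relation given by an index. We say that $\varphi$
\emph{holds in measure} if there is a measure $\rho$ on $2^\omega$ such that, for
every Borel function $f:2^\omega\to2^\omega$, we have $R(x,f(x))$ for $\rho$-almost
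all $x$. A true sentence holds in measure, as a Dirac measure shows.

\section{Determinacy under mixed strategies}
\label{s:main}

\begin{thm}
\label{t:main}
There are an arena with eight vertices and an algorithm with the following property.
Given a $\Sigma^1_3$ sentence $\varphi$, the algorithm computes a Büchi objective on
this arena such that the resulting game $G_\varphi$ satisfies
\[
 \uval(G_\varphi)=1,\qquad
 \lval(G_\varphi)=
 \begin{cases}1&\text{if $\varphi$ holds in measure},\\ 0&\text{otherwise.}\end{cases}
\]
\end{thm}

Let $\LL$ denote the constructible universe.

\begin{thm}
\label{t:indep}
There are games $G_1$ and $G_2$ with Büchi objectives on this arena for which ZFC
proves:
\begin{enumerate}
\item $G_1$ is determined if and only if some function $\N\to\N$ is not bounded by
any function in $\LL$;
\item $G_2$ is determined if and only if $0^{\#}$ exists.
\end{enumerate}
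In particular, $G_1$ is not determined in $\LL$ and is determined after adding a Cohen
real. If ZFC is consistent, it neither proves nor refutes that $G_1$ is determined.
\end{thm}

\begin{thm}
\label{t:compl}
Consider tree games with finite arenas and Büchi objectives.
\begin{enumerate}
\item The set of determined games is in $\Sigma^1_3$, and is hard for $\Sigma^1_2$ and
for $\Pi^1_2$. It is $\Sigma^1_3$-complete if $\VV=\LL$, and also if all
$\boldsymbol\Sigma^1_2$ sets are Lebesgue measurable.
\item For games promised to be determined with value $0$ or $1$, deciding whether the
value is $1$ is $\Pi^1_2$-complete.
\end{enumerate}
The lower bounds hold on the arena of Theorem~\ref{t:main}.
\end{thm}

By the second item, no algorithm approximates the values of determined games with
error below $1/2$, even with an oracle for $\Pi^1_1$.

The rest of this section explains the idea. The relation $R(x,y)$ says that some
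sequence $z$ passes infinitely many computable tests. We let \pZ{} supply $x$ openly
and \pO{} supply $y$ secretly, bit by bit. The witness $z$ is to be found by the
automaton, which can ask for the existence of a branch. There are three obstacles.

First, a finite automaton cannot run the tests. So the players store its memory for
it. Each stored item is signed with a key held by the other player, and the first
player to lie is caught with probability at least $4/5$.

Second, \pZ{} may lie on many branches, hoping that one lie goes unnoticed. We
therefore assign blame on a single hidden branch only. Elsewhere a failed check just
disqualifies the branch. Each bit is stored in so many copies that, with good
probability, no corruption goes unnoticed anywhere in the tree.

Third, \pO{} knows which branch he is on. If the branch spelled $z$, he could adapt $y$
to it, and the order of the quantifiers would be lost. So $z$ is spelled by secret
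random labels that \pZ{} puts on the nodes. \pO{} may still use a different $y$ on each
branch. But the tree branches so fast that any set of branches of positive measure
contains one whose labels spell a witness for its own $y$.

\section{Labelling games and referees}
\label{s:ref}

A \emph{labelling game} consists of finite non-empty sets $A$, $B$, $O$ and a Büchi
language of trees $O^*\to A\times B$. \pZ{} chooses $\sigma:O^*\to A$, \pO{} chooses
$\pi:O^*\to B$, and \pZ{} wins if the tree $\langle\sigma,\pi\rangle$ is in the
language. We call $\sigma(u)$ and $\pi(u)$ the \emph{moves} at $u$. Mixed strategies
and values are defined as before.

\begin{lemma}
\label{l:arena}
There is an arena with eight vertices on which, for every labelling game, one can
compute a Büchi objective with the same $\lval$ and the same $\uval$.
\end{lemma}

\begin{proof}
For $i\in\{0,1\}$ the edges are
\[
 \mathsf n_i\to\mathsf f,\mathsf g;\qquad
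 \mathsf f\to\mathsf n_0,\mathsf n_1;\qquad
 \mathsf g\to\mathsf p_0,\mathsf p_1;\qquad
 \mathsf p_i\to\mathsf s_0,\mathsf s_1;\qquad
 \mathsf s_i\to\mathsf s_0,\mathsf s_1 .
\]
Vertex $\mathsf p_i$ belongs to \textit{Player}~$i$ and the others are branching. Each
vertex is its own label, and $\mathsf n_0$ is initial. The occurrences of
$\mathsf n_0,\mathsf n_1$ form a full binary tree. A strategy amounts to one bit for
each node of this tree, and all these bits appear in the play.

Choose $k\ge1$, an injection $O\to\{0,1\}^k$, and surjections from $\{0,1\}^k$ onto $A$
and onto $B$. Let $\bar u$ be the binary code of $u\in O^*$. Decode a player's move at
$u$ from his bits at $\bar u0^i$ for $0\le i<k$. Different nodes use disjoint sets of
bits, so decoding is a continuous surjection on strategies with a continuous right
inverse. Hence both values are preserved. A Büchi automaton can guess the moves,
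verify them within bounded distance, and simulate the given automaton.
\end{proof}

We now describe the labelling games that we need. Their objectives are defined by a
deterministic top-down automaton, the \emph{referee}.

\paragraph{Tags.}
Let $\F$ be the field with $47$ elements, and let $\theta=9/46<1/5$. A \emph{key} is a
pair $(a,b)\in\F^2$ with $a\ne0$. We call $a$ its \emph{point} and $b$ its \emph{mask}.
For a bit $c$ put
\[
  \tg_{(a,b)}\bigl(c,(a',b')\bigr)=b+ac+a^2a'+a^3b' .
\]
A \emph{report} is a pair $(k',\tau)$ of a key and an element of $\F$. It \emph{passes
under} a key $k$ if $\tau=\tg_k(c,k')$ for some bit $c$. This bit is then unique, and
is called the \emph{content} of the report.

\begin{lemma}
\label{l:forge}
For any two different reports, there are at most $9$ points $a$ such that both reports
pass under a common key with point $a$.
\end{lemma}

\begin{proof}
Subtracting the two equations gives
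$\Delta\tau=a\,\Delta c+a^2\Delta a'+a^3\Delta b'$, where $\Delta c\in\{-1,0,1\}$ and
$(\Delta\tau,\Delta a',\Delta b')\neq0$. So $a$ is a root of one of three non-zero
polynomials of degree at most $3$.
\end{proof}

\paragraph{Queues.}
A move consists of a key, a \emph{pad} in $\F$, a report and a bit. A move of \pO{} also
says whether he \emph{resigns}. Let $k,r$ be the key and the pad in the current move of
\pZ, and let $k',r'$ be those of \pO. To maintain a queue of bits, the referee remembers
only two keys, $\kin$ and $\kout$. There are three operations.
\begin{itemize}
\item \emph{Open.} Set $\kin:=k'$ and $\kout:=k'$.
\item \emph{Push $c$.} Compute the \emph{announcement}
\begin{equation}
\label{e:ann}
  (o,o')=\bigl(r+\tg_{\kin}(c,k),\ \ r'+\tg_{k}(0,k')\bigr),
\end{equation}
and then set $\kin:=k'$.
\item \emph{Pop.} Let $(\tilde k,\tau)$ and $(\tilde k',\tau')$ be the reports of \pZ{}
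and \pO. If the first does not pass under $\kout$, raise an \emph{alarm against} \pZ{}
and return $0$. Otherwise return its content, and raise an alarm against \pO{} if the
second does not pass under $\tilde k$. In all cases set $\kout:=\tilde k'$.
\end{itemize}
Index the data of the $j$-th push of a queue by $j$, and let $k'_0$ be the key used to
open it. The \emph{true} reports at its $j$-th pop are $(k_j,\,o_j-r_j)$ and
$(k'_j,\,o'_j-r'_j)$. The first passes under $k'_{j-1}$, and its content is the $j$-th
bit pushed. The second passes under $k_j$. Hence, as long as all reports are true, these
operations implement a queue and raise no alarm.

\paragraph{Scripts.}
A \emph{script} is a computable infinite sequence of instructions that act on four
one-bit registers and a \emph{data queue}, and never pop from an empty queue. The
instructions are:
\begin{itemize}
\item apply a given function $\{0,1\}^4\to\{0,1\}^4$ to the registers;
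\item push the first register, or pop into it;
\item \emph{read} the bit of a given player into the first register;
\item \emph{show}: read the bit of \pZ{} and make it public;
\item \emph{split};
\item if the first register holds $1$, put a given mark on the current node. The marks
are \textsf{good}, \textsf{reset} and \textsf{fault}.
\end{itemize}
A finite control with a queue of bits can simulate a Turing machine. So from a script we
can compute a deterministic machine $M$ without input, with a finite control and a
\emph{control queue}, that outputs the script. Its first two steps open the two queues.
Every later step is a push or a pop on the control queue, or the output of one
instruction. It never pops from an empty queue. The sequence of its steps is the
\emph{schedule}. Let $s(t)$ be the number of splits among the first $t$ steps, and $p(t)$
the number of pushes on either queue.

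\paragraph{The game of a script.}
Let $O=\F^2$. The state of the referee consists of the control state of $M$, the
registers, and two keys for each queue. The referee visits the \emph{live} nodes,
beginning with the root. At a live node it performs one step of $M$ and executes the
instruction, if one is output, using the moves at that node. The live children are
\begin{itemize}
\item the child $(o,o')$ after a push,
\item the child $(c,0)$ after showing the bit $c$,
\item both $(0,0)$ and $(1,0)$ after a split (the \emph{directions} $0$ and $1$),
\item the child $(0,0)$ otherwise.
\end{itemize}
Thus the players learn the announcements and the shown bits from the address of the node.

There is one special rule. When $M$ pops the control queue, the referee performs the pop
but hands $M$ the bit of \pO, called his \emph{claim}, in place of the result. If the two
differ, it raises an alarm against \pO. A claim is \emph{true} if it is the bit popped at
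this step of the schedule. So the referee follows the schedule as long as the claims are
true, whatever \pZ{} does.

A resignation is an alarm against \pO, and the mark \textsf{fault} is an alarm against
\pZ. If a node has alarms against both players, only the one against \pZ{} counts. Alarms
and marks do not affect the state of the referee.

The \emph{spine} is the live branch that follows, at each split, the bit of \pZ. A live
branch is \emph{accepting} if it has no alarm, finitely many marks \textsf{reset} and
infinitely many marks \textsf{good}. \pZ{} wins if
\begin{itemize}
\item the spine has an alarm, and its first alarm is against \pO; or
\item the spine has no alarm, and some live branch is accepting.
\end{itemize}
This is a Büchi objective. The automaton runs the referee and guesses which case holds. In
the second case it also guesses the branch, and a node of it after which there is no
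\textsf{reset}.

\paragraph{Honest players.}
An \emph{honest} player draws an independent uniform key and pad for every pair $(t,d)$
with $d\in\{0,1\}^{s(t)}$. He uses them at the nodes of depth $t$ whose directions at the
splits of the schedule are $d$. He always gives true reports, which he can compute from
his own earlier moves and the address. An honest \pO{} also makes true claims. The other
bits and the resignations are specified separately, independently of the keys and pads.

The next two lemmas say that the announcements reveal nothing about the points of an
honest player. Given $\sigma$, call a node \emph{admissible} if its letters have the form
required by the schedule: any letter after a push, either direction after a split, the
letter given by the bit of $\sigma$ after a show, and $(0,0)$ otherwise. There are
$2^{s(t)}\,47^{2p(t)}$ admissible nodes of depth $t$. When the claims are true, all live
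nodes are admissible.

\begin{lemma}
\label{l:one}
Fix a deterministic strategy $\sigma$. Let \pO{} be honest, with bits and resignations that
are fixed functions of the node. Then every admissible node $u$ of depth $t$ is live with
probability $47^{-2p(t)}$. Given that $u$ is live, the points of \pO{} are independent and
uniform.
\end{lemma}

\begin{proof}
Fix all points of \pO, and run the referee along $u$ as if $u$ were live. The moves of \pZ{}
and the bits of \pO{} along $u$ are fixed. The node is live if and only if both coordinates
of \eqref{e:ann} agree with $u$ at each of the $p(t)$ pushes.

To the $j$-th push of a queue attach the mask of the key $k'_{j-1}$ of that queue. Different
pushes get different random variables. The first coordinate of \eqref{e:ann} is the attached
mask plus a function of the bit pushed. That bit is determined by the results of earlier
pops. Since \pO{} reports truly, the result of the $i$-th pop of a queue is determined by
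$k'_{i-1}$, whose mask is attached to the $i$-th push. So the bit pushed depends only on
masks attached to earlier pushes.

The equations for the first coordinates therefore form a triangular system with exactly one
solution in the attached masks. For any values of the masks, the equations for the second
coordinates have exactly one solution in the pads $r'$ used at the pushes. Thus $u$ is live
with probability $47^{-2p(t)}$ for every choice of the points. This gives both statements.
\end{proof}

For \pZ{} we need a statement about all branches together.

\begin{lemma}
\label{l:zero}
Fix a deterministic strategy of \pO{} whose claims are true, and let \pZ{} be honest, with
random bits indexed by the pairs $(t,d)$. Index the live nodes by these pairs, and let $\ann$
be the family of announcements at all live nodes. Then $\ann$ is independent of the family of
all bits and points of \pZ.
\end{lemma}

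\begin{proof}
Fix these bits and points, and list the pairs $(t,d)$ by increasing $t$. Consider a pair at
which there is a push, and fix the masks and pads of \pZ{} at all earlier pairs. This
determines the earlier announcements, the node, the state of the referee and the move of \pO.
Let $b$ and $r$ be the fresh mask and pad of \pZ. In \eqref{e:ann}, $o'$ is $b$ plus a
constant, and $o$ is $r$ plus a function of $b$. So $(o,o')$ is uniform. Hence the
announcements are independent and uniform, whatever the bits and points are.
\end{proof}

\section{Reduction from $\Sigma^1_3$ sentences}
\label{s:red}

Fix $\varphi=\exists x\forall y\,R(x,y)$. We proceed in three steps. First we write a script.
Then we analyse its game from the side of each player, up to a constant error. Finally we
remove the error.

\pO{} must be allowed to wait. For $y\in\{0,1,\Box\}^\omega$, let $\hat y$ be $y$ with the
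letters $\Box$ deleted. Let $R'(x,y)$ say that $\hat y$ is finite or $R(x,\hat y)$ holds. This
relation is $\Sigma^1_1$, so we can compute a decidable predicate $T$ such that
\begin{equation}
\label{e:nf}
 R'(x,y)\iff\exists z\in2^\omega\ \text{such that } T(x|m,\,y|m,\,z|m)
 \text{ for infinitely many } m .
\end{equation}
This is the usual representation by a computable tree, with a branch $w\in\N^\N$ written as
$z=0^{w_0}10^{w_1}1\cdots$. We call such a $z$ a \emph{witness} for $(x,y)$.

\paragraph{The script.}
Let $\zeta_0$ be the empty word. Stage $n=1,2,\dots$ of the \emph{plain script} is as follows.
\begin{enumerate}
\item Show a bit $x_n$.
\item Read two bits of \pO, which code a letter $y_n\in\{0,1,\Box\}$.
\item Split $3n+1$ times.
\item Read $n+1$ bits of \pZ, which code a binary word $\zeta_n$ of length at most $n$, the
\emph{label}.
\item Mark \textsf{reset} if $\zeta_{n-1}\not\sqsubseteq\zeta_n$. Mark \textsf{good} if
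$m=|\zeta_n|$ exceeds $|\zeta_{n-1}|$ and $T(x|m,y|m,\zeta_n)$ holds.
\end{enumerate}
Both codings are computable surjections. Every bit read or shown is pushed on the data queue.
The conditions in item~5 are Boolean functions of these bits, and circuits for them can be
computed from $n$. To evaluate a gate, the script rotates the whole queue once, copies the two
arguments to the second and third registers, and pushes the result. So the sequence of
instructions does not depend on the data. We may assume that each stage evaluates a gate, so
every bit pushed is eventually popped.

Let $s_j$ be the number of splits before the $j$-th pop of the plain script, and put
$N_j=s_j+j+1$. The \emph{final script} repeats the $j$-th push $N_j$ times. It replaces the
$j$-th pop by $N_j$ pops, called \emph{block $j$}, and uses the fourth register to mark
\textsf{fault} if their results are not all equal. Let $H$ be the game of the final script.

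\begin{lemma}
\label{l:yes}
If $\varphi$ holds in measure, then \pZ{} has a mixed strategy in $H$ that wins with
probability at least $1-\theta$ against every $\pi$.
\end{lemma}

\begin{proof}
Let $\rho$ be a measure as in the definition. \pZ{} plays honestly. He draws one $x$ according
to $\rho$ and shows it on all branches. The bits that code labels, and the bits that steer the
spine, are independent fair coins.

Fix $\pi$. We work with the run of the referee against the strategy obtained from $\pi$ by
correcting all claims. By Lemma~\ref{l:zero}, the sequence $x$, the labels, the steering bits,
the points of \pZ{} and $\ann$ are mutually independent. Say that \pO{} \emph{deviates} at a
live node if $\pi$ resigns there, makes an untrue claim, or gives an untrue report at a pop.
This depends only on $\pi$ and on the address of the node. On every branch, the actual run
agrees with ours until it reaches the first deviation, and has no alarm before it.

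\emph{A deviation on the spine.}
At the first such deviation there is no alarm against \pZ. In the actual run there is an alarm
against \pO, unless he gives an untrue report that passes under the relevant key $k_j$ of \pZ.
The true report passes under $k_j$ too. The node and both reports are determined by $x$, $\ann$
and the steering bits, so the point of $k_j$ is still uniform among $46$ values. By
Lemma~\ref{l:forge}, the probability that \pO{} deviates on the spine and \pZ{} loses is at most
$\theta$.

\emph{No deviation on the spine.}
Identify live branches with their sequences of directions $d\in2^\omega$. Let $K$ be the closed
set of branches without deviations. It is determined by $(x,\ann)$. The spine is
$\lambda$-distributed and independent of $(x,\ann)$. So, almost surely, if the spine is in $K$
then $\lambda(K)>0$. It remains to show that, almost surely, if $\lambda(K)>0$ then $K$ contains
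an accepting branch.

Let $y(d)$ be the input of \pO{} along $d$. For fixed $\ann$ and $d$ it is a continuous function
of $x$. By the choice of $\rho$, we have $R'(x,y(d))$ for $\rho$-almost all $x$. By Fubini's
theorem, for almost all $(x,\ann)$ we have $R'(x,y(d))$ for $\lambda$-almost all $d$. Fix such a
pair $(x,\ann)$ with $\lambda(K)>0$. By the theorems of Jankov--von Neumann and Lusin, there are
a compact $C\subseteq K$ with $\lambda(C)>0$ and a continuous $z:C\to2^\omega$ such that $z(d)$
is a witness for $(x,y(d))$. Neither depends on the labels.

A \emph{position of level $n$} is a sequence $v$ of directions for the splits of the first $n$
stages. It determines $y(d)|n$ for $d\in[v]$, and it carries a label $\zeta(v)$. The labels are
independent, and $\zeta(v)$ equals any given word of length at most $n$ with probability at
least $2^{-n-1}$.

If $[v]$ meets $C$, define its \emph{target} $\eta(v)$ as the longest word $\eta$, of length
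$m\le n$, such that
\[
  \eta\sqsubseteq z(d)\quad\text{and}\quad T(x|m,\,y(d)|m,\,\eta)
  \qquad\text{for all } d\in C\cap[v].
\]
If there is no such word, let $\eta(v)$ be empty. Along a branch $d\in C$, each target is a
prefix of the next. Their lengths are unbounded, because $z$ is continuous and $z(d)$ is a
witness. Hence $d$ is accepting if $\zeta(v)=\eta(v)$ for all but finitely many of its positions.

Call a position $v$ of level $n$ \emph{heavy} if $\lambda(C\cap[v])\ge2^{-n}\lambda([v])$. There
is a heavy position at every level $n$ with $2^{-n}\le\lambda(C)$. A heavy position of level
$n-1$ has $2^{3n+1}$ extensions of level $n$. If a fraction $h$ of them is heavy, then
$2^{-(n-1)}\le h+2^{-n}$. So at least $2^{2n+1}$ of them are heavy. The probability that none of
these carries its target is at most
\[
  (1-2^{-n-1})^{2^{2n+1}}\le e^{-2^n}.
\]
Start from a heavy position of a large level $n_0$, and keep moving to the first heavy extension
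that carries its target. Each step looks at fresh labels. So the process goes on for ever with
probability at least $1-\sum_{n>n_0}e^{-2^n}$. It then produces a branch that lies in the closed
set $C$ and is accepting. As $n_0$ is arbitrary, an accepting branch exists in $C$ with
probability $1$.
\end{proof}

By Lemma~\ref{l:one}, against an honest \pO{} as in that lemma, the distribution of the spine
depends only on $\sigma$. Let $\rho_\sigma$ be the distribution of the sequence $x$ shown on the
spine. For each cylinder $U$, the number $\rho_\sigma(U)$ depends on finitely many moves of
$\sigma$, so the measures $\rho_\sigma$ can be averaged over $\sigma$.

\begin{lemma}
\label{l:no}
Let $D\subseteq2^\omega$ be compact, and let $f:D\to2^\omega$ be continuous with
$\neg R(x,f(x))$ for all $x\in D$. Then \pO{} has a mixed strategy in $H$ against which every
$\sigma$ wins with probability at most $2\theta+1-\rho_\sigma(D)$.
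\end{lemma}

\begin{proof}
\pO{} plays honestly. At stage $n$ he sees $x|n$, and resigns if no element of $D$ extends it.
Otherwise he considers the first bit of $f(x')$ that he has not yet supplied. If it is the same
for all $x'\in D\cap[x|n]$, he supplies it. If not, he supplies $\Box$. He resigns on a live
branch exactly when its $x$ is outside $D$. On all other live branches $\hat y=f(x)$ by
continuity, and so $R'(x,y)$ fails.

Fix $\sigma$ and consider three events.
\begin{itemize}
\item[(a)] The sequence shown on the spine is outside $D$.
\item[(b)] \pZ{} gives an untrue report on the spine, and the first such report passes.
\item[(c)] On some live branch, in some block, all reports of \pZ{} are untrue and pass.
\end{itemize}
Event (a) has probability $1-\rho_\sigma(D)$.

Let $u$ be admissible. The actual and the true reports of \pZ{} along $u$ are determined by
$\sigma$ and $u$. If $u$ is live, then at the $i$-th pop of a queue we have $\kout=k'_{i-1}$, and
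the true report passes under this key. Different pops use different keys. By
Lemmas~\ref{l:forge} and~\ref{l:one}, given that $u$ is live, any $N$ specified untrue reports at
prefixes of $u$ all pass with probability at most $\theta^N$.

For (b), apply this to the admissible nodes that follow the steering bits of $\sigma$ and at which
\pZ{} reports untruly for the first time. At most one of them is live, so (b) has probability at
most $\theta$. For (c), apply it to the admissible nodes at the last pop of block $j$. The expected
number of live ones is $2^{s_j}$. So (c) has probability at most
\[
  \sum_{j\ge1}2^{s_j}\theta^{N_j}\le\theta\sum_{j\ge1}\theta^j\le\theta .
\]

Suppose that none of the three events occurs. We show that \pZ{} loses. If he gives an untrue
report on the spine, the first such report raises the first alarm of the spine, and that alarm is
against him. Otherwise the spine has no alarm, and he needs an accepting branch.

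Consider a live branch without alarms. In each block all reports of \pZ{} pass and have the same
content. Since (c) fails, one of them is true. So every block returns the bit that was pushed, and
the plain script is executed correctly. If the branch were accepting, its labels would eventually
form an increasing chain whose union is a witness for $(x,y)$. But \pO{} does not resign on this
branch, so $R'(x,y)$ fails. This contradicts \eqref{e:nf}.
\end{proof}

The next lemma supplies the sets $D$.

\begin{lemma}
\label{l:exh}
Suppose that $\varphi$ does not hold in measure. Then for every measure $\rho$ and every
$\delta>0$ there are $D$ and $f$ as in Lemma~\ref{l:no} with $\rho(D)\ge1-\delta$.
\end{lemma}

\begin{proof}
Call a Borel set $E$ \emph{refutable} if some Borel $f$ satisfies $\neg R(x,f(x))$ for all
$x\in E$. Refutable sets are closed under countable unions, so there is one, $E$, of maximal
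measure. Suppose that $\rho(E)<1$, and condition $\rho$ on the complement of $E$. Since $\varphi$
does not hold in measure, there is a Borel $f$ for which $\{x:\neg R(x,f(x))\}$ has positive
conditional measure. This set contains a Borel set of positive measure disjoint from $E$, which
contradicts maximality. So $\rho(E)=1$, and Lusin's theorem gives $D$.
\end{proof}

We now remove the error. The labelling game $H^*$ has one more letter $*$ in $O$. For each
$i\in\N$, a copy of $H$ is played on the nodes $*^iw$ with $w\in(\F^2)^*$. An additional bit of
\pZ{} at $*^i$ says whether a \emph{batch} of consecutive copies ends with copy $i$. \pZ{} wins
$H^*$ if
\begin{itemize}
\item there are infinitely many batches,
\item he wins some copy in all but finitely many batches, and
\item he wins all copies in infinitely many batches.
\end{itemize}
This condition is monotone in the set of copies won. So a Büchi automaton can guess a set of copies,
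verify that they are won, and check an $\omega$-regular property along $*^\omega$. We write
$\sigma_i$ for the restriction of a strategy $\sigma$ to copy $i$.

\begin{lemma}
\label{l:amp}
\begin{enumerate}
\item If $\varphi$ holds in measure, then $\lval(H^*)=1$.
\item Let \pO{} use mixed strategies $\nu_0,\nu_1,\dots$ independently in the copies. Suppose that
$\sigma_i$ wins against $\nu_i$ with probability at most $1/2$ for all but finitely many $i$. Then
$\sigma$ wins $H^*$ with probability $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, \pZ{} uses Lemma~\ref{l:yes} independently in each copy, and gives the $j$-th
batch the size $\lceil\log_2(j+1)\rceil$. Against a fixed $\pi$ the copies are won independently,
each with probability at least $3/4$. The $j$-th batch is entirely lost with probability at most
$(j+1)^{-2}$, and entirely won with probability at least $1/(2j+2)$. By the Borel--Cantelli lemmas,
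\pZ{} wins almost surely.

For the second item, we may assume that $\sigma$ defines infinitely many batches, of sizes $n_j$. The
outcomes of the copies are independent. For large $j$, the $j$-th batch is entirely won with
probability at most $2^{-n_j}$, and entirely lost with probability at least $2^{-n_j}$. If
$\sum_j2^{-n_j}$ converges, then almost surely only finitely many batches are entirely won. If it
diverges, then almost surely infinitely many are entirely lost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
First suppose that $\varphi$ does not hold in measure, and let $\mu$ be a mixed strategy of \pZ{} in
$H^*$. Apply Lemma~\ref{l:exh} to the measure $\int\rho_{\sigma_i}\,d\mu(\sigma)$ with
$\delta=2^{-i}$, obtaining $D_i$ and $f_i$. Let $\nu_i$ be the strategy given by Lemma~\ref{l:no}.
The sum $\sum_i(1-\rho_{\sigma_i}(D_i))$ has finite expectation under $\mu$, so its terms tend to $0$
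for $\mu$-almost all $\sigma$. As $2\theta<1/2$, Lemma~\ref{l:amp} shows that these $\sigma$ win with
probability $0$. By Fubini's theorem, $\mu$ wins $H^*$ with probability $0$ against some deterministic
$\pi$.

To make the upper value equal to $1$, we add the classical game of naming the larger number. Give each
player one more bit at every node $*^i$. Let $e_0$ and $e_1$, in $\N\cup\{\infty\}$, be the least $i$
at which this bit of \pZ, respectively of \pO, is $1$. In the new game \pZ{} wins if he wins $H^*$, or
$e_1=\infty$, or $e_1<e_0<\infty$. This is again a Büchi objective.

Against any $\nu$, a large finite $e_0$ wins with probability arbitrarily close to $1$. So $\uval=1$.
If $\varphi$ holds in measure, then $\lval=1$ by Lemma~\ref{l:amp}. Otherwise \pO{} answers $\mu$ with
the strategy $\pi$ found above and with $e_1=n$. Then \pZ{} wins with probability at most
$\mu(n<e_0<\infty)$, which tends to $0$ as $n$ grows. So $\lval=0$. All the constructions are
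effective, and Lemma~\ref{l:arena} turns the new game into $G_\varphi$.
\end{proof}

\section{Independence and complexity}
\label{s:cons}

We use the following standard facts of set theory; see \cite[Chapters 15, 18, 25 and 26]{jech}.
\begin{itemize}
\item[(S1)] $\Sigma^1_2$ and $\Pi^1_2$ statements, with real parameters from the smaller model, are
absolute between $\LL$, the universe and its forcing extensions (Shoenfield).
\item[(S2)] The measure algebra of a measure $\rho$ on $2^\omega$ adds a point $x$ that lies in every
Borel set of $\rho$-measure $1$ coded in the ground model. Every real of the extension is $f(x)$ for a
Borel function $f$ coded in the ground model. Every function $\N\to\N$ of the extension is bounded by
one from the ground model. A Cohen real in $\N^\N$ has no such bound.
\item[(S3)] The set of constructible reals is $\Sigma^1_2$. The existence of $0^{\#}$ is a
$\Sigma^1_3$ statement, and if it is false then set forcing cannot make it true.
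\item[(S4)] Every $\Pi^1_1$ relation has a selector with a $\Pi^1_1$ graph (Kondô).
\end{itemize}

\begin{lemma}
\label{l:force}
If $\varphi$ holds in measure, then some measure algebra forces $\varphi$. Consequently, a sentence
whose truth cannot be changed by measure algebras holds in measure if and only if it is true.
\end{lemma}

\begin{proof}
Let $\rho$ be as in the definition, and let $x$ be generic for its measure algebra. By (S2), any $y$ in
the extension is $f(x)$ for a Borel $f$ from the ground model. In the ground model there is a Borel set
$E$ of measure $1$ such that $R(x',f(x'))$ for all $x'\in E$. This statement is $\Pi^1_2$ in the codes,
so it remains true in the extension by (S1). Since $x\in E$, we get $R(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:indep}]
Let $\varphi_1$ say that there is $h\in\N^\N$ such that no $g\in\N^\N\cap\LL$ satisfies $h\le g$. It is
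$\Sigma^1_3$ by (S3). If it is true, it stays true in every forcing extension. If it is false, it stays
false after forcing with a measure algebra, by (S2). By Lemma~\ref{l:force} and Theorem~\ref{t:main},
the game $G_1=G_{\varphi_1}$ is determined if and only if $\varphi_1$ is true. The sentence is false in
$\LL$ and true after adding a Cohen real. By (S3), the same argument applies to the sentence
``$0^{\#}$ exists'', and gives $G_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:compl}]
\emph{Upper bounds.}
Code measures by their values on cylinders. The relation $G(\sigma,\pi)\in W$ is $\Sigma^1_1$ uniformly
in the game, so it is the projection of an effectively closed set of triples $(\sigma,\pi,w)$ with
$w\in\N^\N$. We recall why
\begin{equation}
\label{e:meas}
 \mu\{\sigma:G(\sigma,\pi)\in W\}>q
\end{equation}
is then a $\Sigma^1_1$ condition on $\mu$, $\pi$ and a rational $q$. By the theorems of Jankov--von
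Neumann and Lusin, it holds if and only if, for some $h\in\N^\N$, the set of those $\sigma$ that admit
some $w\le h$ has measure above $q$. By König's lemma this set is closed, effectively in $\pi$ and $h$.
So the condition on its measure is arithmetical. The same holds with a measure on the strategies $\pi$.

Now $\lval>q$ says that for some $\mu$ and some rational $q'>q$, every $\pi$ satisfies \eqref{e:meas}
with $q'$. This is $\Sigma^1_3$. Likewise, $\uval<q$ says that for some $\nu$ and some rational $q'<q$,
no $\sigma$ wins with probability above $q'$. This is $\Sigma^1_2$. A game is determined if and only if,
for all rationals $q<q'$, either $\lval>q$ or $\uval<q'$. This is $\Sigma^1_3$. Under the promise of the
second item, the value is $0$ if and only if $\uval<1/2$, so having value $1$ is $\Pi^1_2$.

\emph{Lower bounds for the first item.}
By (S1) and Lemma~\ref{l:force}, a $\Sigma^1_2$ or $\Pi^1_2$ sentence $\varphi$ is true if and only if
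$G_\varphi$ is determined.

Assume $\VV=\LL$. Given $\exists x\,\psi(x)$ with $\psi\in\Pi^1_2$, consider the equivalent sentence
$\exists x\,(x\in\LL\wedge\psi(x))$. It is $\Sigma^1_3$ by (S3), and by (S1) forcing cannot change its
truth. So Lemma~\ref{l:force} and Theorem~\ref{t:main} give $\Sigma^1_3$-hardness.

Assume instead that all $\boldsymbol\Sigma^1_2$ sets are Lebesgue measurable. By the isomorphism theorem
for non-atomic measures \cite{kechris}, they are measurable for every measure. If $\varphi$ is false, then
(S4) gives a function $f$ with a $\Pi^1_1$ graph such that $\neg R(x,f(x))$ for all $x$. Preimages of
cylinders under $f$ are $\Sigma^1_2$. So, for every $\rho$, the function $f$ agrees $\rho$-almost
everywhere with a Borel function, and $\varphi$ does not hold in measure. Hence every $\Sigma^1_3$
sentence $\varphi$ is true if and only if $G_\varphi$ is determined.

\emph{Lower bound for the second item.}
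Regard a $\Pi^1_2$ sentence $\forall y\,R(y)$ as a sentence $\varphi$ with a dummy variable $x$, and
consider the game $H^*$. If the sentence is true, then $\lval(H^*)=1$ by Lemma~\ref{l:amp}. If $R(y_0)$
fails for some $y_0$, apply Lemma~\ref{l:no} with $D=2^\omega$ and $f$ constantly $y_0$. This gives one
mixed strategy that holds every strategy of \pZ{} in $H$ to $2\theta<1/2$. Using it in all copies gives
$\uval(H^*)=0$, by Lemma~\ref{l:amp}. In both cases the game is determined, and Lemma~\ref{l:arena} moves
it to the fixed arena.
\end{proof}

The Büchi condition in Theorem~\ref{t:indep} cannot be replaced by a weak one. By a theorem of Rabin
\cite{rabin}, the weakly definable tree languages are the Büchi languages whose complements are Büchi
languages too.

\begin{proposition}
\label{p:weak}
The determinacy of a tree game with a finite arena and a weakly definable objective is a $\Sigma^1_2$
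statement. Hence it has the same truth value in $\LL$, in the universe and in all forcing extensions.
\end{proposition}

\begin{proof}
We have seen that $\uval<q$ is $\Sigma^1_2$ for a Büchi objective. Exchanging the players and using a Büchi
automaton for the complement shows that $\lval>q$ is $\Sigma^1_2$ too. That two automata are complementary
is decidable, and so it does not depend on the model. Now apply (S1).
\end{proof}

\section{Conclusions and future work}
\label{s:end}

The decision procedure of \cite{prz} for determinacy has no counterpart for mixed strategies. With eight
vertices and a Büchi objective, the problem is hard for both $\Sigma^1_2$ and $\Pi^1_2$, and its answer on
a single game can be changed by forcing. Knowing that a game is determined does not make its value
approximable.

Two questions remain. We proved $\Sigma^1_3$-completeness under each of two incompatible hypotheses, and we
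do not know whether ZFC alone proves it. Also, our honest players must remember random choices that they
made in side branches. Mixed strategies allow this, but behavioural strategies, which randomise
independently at each node, do not. We do not know whether determinacy under behavioural strategies can
depend on the model of set theory.

\end{document}
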